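# Limits of relaxed best reply schemes are EDI equilibrium flows: a short proof of Turinici's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turinici showed that, as the time step vanishes, the relaxed best reply scheme in a metric space converges along subsequences to equilibrium flows, defined by an energy dissipation inequality (EDI). The cost is assumed bounded below and Lipschitz in its second argument, with boundedly compact diagonal sublevels, solvable steps, and lower semicontinuous slope and index $\Upsilon$. We give a short, self-contained proof under the same assumptions. The main tool of the original argument, De Giorgi's identity for the derivative of the Moreau–Yosida envelope, is replaced by a single comparison between two step sizes. The EDI is obtained on every time interval.

**Keywords:** gradient flows; equilibrium flows; best reply; gap functions.

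## 1 Introduction

Consider a Polish geodesic metric space $(\mathcal X,d)$ and a cost $\mathcal C$ on $\mathcal X\times\mathcal X$. The *equilibrium flows* of Turinici [10] give a meaning to the equation

$$\partial_t x_t+\nabla_1\mathcal C(x_t,x_t)=0,\qquad x_0=\bar x. \tag{1}$$

They are approximated by the *relaxed best reply* scheme

$$x_0^\tau=\bar x,\quad x_{k+1}^\tau\in\mathcal M(x_k^\tau,\tau),\qquad \mathcal M(y,h)=\operatorname*{argmin}_{z\in\mathcal X}\Big\{\mathcal C(z,y)+\frac{d^2(z,y)}{2h}\Big\}. \tag{2}$$

The main theorem of [10], its Theorem 1, uses the boundedness, solvability, compactness, Lipschitz and semicontinuity assumptions recalled in Section 2, and no convexity. It says that the interpolated solutions of (2) have limit curves as $\tau\to0$, and that all these curves solve (1) in the EDI sense.

Our purpose is to give a simpler proof of this theorem. The only results used without proof are the basic properties of the metric derivative, elementary facts on weak convergence in $L^2$, and Fatou's lemma. The separate theorem of [10] on convex costs is not considered here.

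### 1.1 Motivation and literature review

In a mean field game, $\mathcal C(z,y)$ is what an agent pays for playing $z$ against a population that plays $y$. The scheme (2) then describes a population that revises its strategy with some inertia. When $\mathcal C$ does not depend on its second argument, (2) is the minimizing movement scheme for gradient flows [1, 2].

The proof in [10] follows the one for gradient flows. It rests on De Giorgi's identity: for $z_h\in\mathcal M(y,h)$,

$$\frac{d}{dh}\Big(\mathcal C(z_h,y)+\frac{d^2(z_h,y)}{2h}\Big)=-\frac{d^2(z_h,y)}{2h^2}\quad\text{for a.e. }h. \tag{3}$$

One shows that the minimal value is locally Lipschitz in $h$, computes its derivative, and integrates over the minimizers inside each time step. This is still the standard route from minimizing movements to the EDI; see Mielke and Rossi [9]. The recent theory of Conger, Hoffmann and Savaré [4] also treats functionals of two variables, but it concerns evolution variational inequalities and an implicit scheme, under convexity assumptions.

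The work closest to ours is that of Fleißner [5], on functionals of one variable. She observed that the energy inequality follows by summation once the difference quotient of the Moreau–Yosida envelope is asymptotically at least half the squared slope. This is Assumption 3.3 of her Theorem 3.4, which she verifies in several situations in her Sections 4 and 5. We borrow this reduction. An analogous inequality for elliptic regularization appears in [7, Proposition 5.2].

For a cost of two variables, the difference quotient is, up to normalization, the regularized gap function of Fukushima [6] and Mastroeni [8]. Comparing two of its parameters by exchanging minimizers is also classical: it underlies the D-gap functions (see [3]) and starts the proof of (3).

Our contribution is the observation that *one* such comparison is enough. The steps $h$ and $\theta h$ both tend to zero, so the same lower limit appears on the two sides of the comparison, and one can solve for it. We have not found this argument in the literature.

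## 2 Theoretical results

### 2.1 Basic reminders

A curve $x:[0,T]\to\mathcal X$ is *absolutely continuous* if some $v\in L^1(0,T)$ satisfies $d(x_a,x_b)\le\int_a^b v_r\,dr$ for all $a\le b$. In that case the metric derivative $|x'_r|=\lim_{s\to r}d(x_s,x_r)/|s-r|$ exists a.e., and $|x'|\le v$ a.e. for every such $v$ [2, Theorem 1.1.2].

A *division* of $[a,b]$ is a set $\Delta=\{a=t_0<\dots<t_N=b\}$, and $|\Delta|$ is its mesh. The *length* of a curve $y$ on $[a,b]$, continuous or not, is $\sup_\Delta\sum_k d(y_{t_k},y_{t_{k+1}})$.

### 2.2 Definition of EDI equilibrium flows

We allow $\mathcal C$ to take values in $(-\infty,+\infty]$, and write

$$E(x)=\mathcal C(x,x),\qquad \mathcal D=\{x\in\mathcal X: E(x)<\infty\}.$$

The assumptions carry the labels they have in [10]. The first two are:

**(A₁)** $\mathcal C\ge -C_1$ for some finite constant $C_1$.

**(A₆)** For some $L>0$ and all $x,y,z\in\mathcal X$, one has $\mathcal C(x,y)\le\mathcal C(x,z)+L\,d(y,z)$.

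In particular $\mathcal C(x,y)$ is finite exactly when $x\in\mathcal D$. For $x,y\in\mathcal D$ the slope in the first argument is

$$|\nabla_1\mathcal C|(x,y)=\limsup_{z\to x}\frac{(\mathcal C(x,y)-\mathcal C(z,y))^+}{d(x,z)}.$$

The index of a curve $y:[a,b]\to\mathcal D$ is defined by

$$\Upsilon(\Delta;y,a,b)=\sum_k\big[\mathcal C(y_{t_{k+1}},y_{t_k})-E(y_{t_k})\big],\qquad \Upsilon(y,a,b)=\liminf_{|\Delta|\to0}\Upsilon(\Delta;y,a,b). \tag{4}$$

By (A₆), each of these sums is at least $E(y_b)-E(y_a)-L\cdot\operatorname{length}(y)$. Hence $\Upsilon>-\infty$ on absolutely continuous curves, and the left side of (5) below is well defined.

**Definition 1** ([10]). *An absolutely continuous curve $x:[0,T]\to\mathcal D$ with $x_0=\bar x$ is an EDI equilibrium flow starting from $\bar x$ if*

$$\Upsilon(x,a,b)+\frac12\int_a^b|x_r'|^2\,dr+\frac12\int_a^b|\nabla_1\mathcal C|^2(x_r,x_r)\,dr\le0 \tag{5}$$

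*for all $b\in[a,T]$, both for $a=0$ and for almost every $a\in(0,T)$.*

### 2.3 Convergence of the numerical scheme

The remaining assumptions are the following.

**(A₃)** For some $\bar\tau>0$, the set $\mathcal M(y,h)$ is nonempty whenever $y\in\mathcal D$ and $0<h\le\bar\tau$.

**(A₄)** The sets $\{y: E(y)\le c,\ d(y,x)\le r\}$, with $c\in\mathbb R$, $r>0$ and $x\in\mathcal X$, are compact.

**(A₅)** The function $|\nabla_1\mathcal C|$ is lower semicontinuous on $\mathcal D\times\mathcal D$.

**(A₇)** Let $x:[a,b]\to\mathcal D$ be absolutely continuous. If curves $y^n:[a,b]\to\mathcal D$ of uniformly bounded length converge uniformly to $x$, and if $|\Delta_n|\to0$, then
$$\Upsilon(x,a,b)\le\liminf_{n}\Upsilon(\Delta_n;y^n,a,b).$$

A *De Giorgi interpolant* of a solution of (2) is any curve $\tilde x^\tau$ with

$$\tilde x^\tau_{k\tau}=x_k^\tau,\qquad \tilde x_t^\tau\in\mathcal M(x_k^\tau,t-k\tau)\quad\text{for }k\tau<t<(k+1)\tau.$$

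**Remark 1.** These interpolants can jump, which bears on two points in the statement of [10].

- Compactness and limit curves must be understood along sequences $\tau_n\to0$. The whole family $\{\tilde x^\tau:\tau\le\bar\tau\}$ need not be relatively compact, as Appendix A shows.
- In [10] the length bound in (A₇) is written $\sup_n\int|\dot y^n|<\infty$, and the assumption is applied to the interpolants. We therefore allow the $y^n$ to jump. We use this freedom only when $\mathcal C$ takes the value $+\infty$.

**Theorem 1** (Turinici). *Assume* (A₁) *and* (A₃)–(A₇). *Let $\bar x\in\mathcal D$, let $\tau_n\in(0,\bar\tau]$ tend to $0$, and let $\tilde x^{\tau_n}$ be De Giorgi interpolants of solutions of* (2).

1. *A subsequence of $(\tilde x^{\tau_n})$ converges locally uniformly on $[0,\infty)$.*
2. *Every uniform limit on $[0,T]$ of a subsequence is an EDI equilibrium flow starting from $\bar x$. Moreover, it satisfies* (5) *for all $0\le a\le b\le T$.*

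*If $\mathcal C$ is real valued, it suffices to assume* (A₇) *for Lipschitz curves $y^n$.*

**Proof.** For $y\in\mathcal D$ and $h>0$ define the gap

$$G_h(y)=\frac1h\,\sup_{z\in\mathcal X}\Big\{E(y)-\mathcal C(z,y)-\frac{d^2(z,y)}{2h}\Big\}. \tag{6}$$

It is nonnegative (take $z=y$) and finite by (A₁). Every $z\in\mathcal M(y,h)$ attains the supremum, so $z\in\mathcal D$ and

$$\mathcal C(z,y)-E(y)+\frac{d^2(z,y)}{2h}+h\,G_h(y)=0. \tag{7}$$

We will obtain (5) by summing (7) along the scheme.

**Step 1: the gap dominates the slope.** Fix $x\in\mathcal D$ and put $\sigma=|\nabla_1\mathcal C|(x,x)$. We claim that

$$g:=\liminf_{(y,h)\to(x,0),\ y\in\mathcal D,\ h>0}G_h(y)\ \ge\ \frac{\sigma^2}{2}. \tag{8}$$

Fix $\theta\in(0,1)$. Given $y\in\mathcal D$ and $0<h\le\bar\tau$, choose $z\in\mathcal M(y,\theta h)$ and set $w=d(z,y)/(\theta h)$. By minimality and the triangle inequality, every $z'\in\mathcal X$ satisfies

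$$\mathcal C(z,y)-\mathcal C(z',y)\le\frac{d^2(z',y)-d^2(z,y)}{2\theta h}\le d(z,z')\Big(w+\frac{d(z,z')}{2\theta h}\Big).$$

Thus $|\nabla_1\mathcal C|(z,y)\le w$. Now use $z$ as a competitor in (6) for the step $h$, and apply (7) for the step $\theta h$:

$$G_h(y)\ \ge\ \frac1h\Big(\theta h\,G_{\theta h}(y)+\frac{d^2(z,y)}{2\theta h}-\frac{d^2(z,y)}{2h}\Big)=\theta\,G_{\theta h}(y)+\theta(1-\theta)\frac{w^2}{2}. \tag{9}$$

We may suppose $g<\infty$. Take $(y_n,h_n)\to(x,0)$ with $G_{h_n}(y_n)\to g$, and let $z_n,w_n$ be as above. Since gaps are nonnegative, (9) shows that $(w_n)$ is bounded. Hence $z_n\to x$, and (A₅) gives $\liminf_n w_n\ge\sigma$. Also $\liminf_n G_{\theta h_n}(y_n)\ge g$, by the definition of $g$. So (9) yields

$$g\ \ge\ \theta g+\theta(1-\theta)\frac{\sigma^2}{2},$$

that is, $g\ge\theta\sigma^2/2$. Letting $\theta\uparrow1$ proves (8).

**Step 2: compactness.** Let $y\in\mathcal D$ and $z\in\mathcal M(y,h)$. By (A₆) and Young's inequality,
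$$E(z)\le\mathcal C(z,y)+\frac{d^2(z,y)}{4h}+L^2h.$$
Together with (7) and $G_h\ge0$, this gives

$$E(z)+\frac{d^2(z,y)}{4h}\le E(y)+L^2h. \tag{10}$$

For $k\tau\le t<(k+1)\tau$ define

$$[t]_\tau=k\tau,\qquad u_t^\tau=x_k^\tau,\qquad v_t^\tau=\frac{d(x_k^\tau,x_{k+1}^\tau)}{\tau}.$$

Fix $T>0$ and let $K=2\big(E(\bar x)+C_1+L^2(T+\bar\tau)\big)^{1/2}$. For $t\le T$,

$$E(u_t^\tau)\le E(\bar x)+L^2[t]_\tau,\qquad \int_0^T(v_r^\tau)^2\,dr\le K^2,\qquad d(\tilde x_t^\tau,u_t^\tau)\le K\sqrt\tau. \tag{11}$$

The first two bounds follow by summing (10) along the scheme and using (A₁). The third is trivial at grid points. Elsewhere it follows from the first, (A₁), and (10) with $h=t-[t]_\tau$.

By the triangle and Cauchy–Schwarz inequalities, for $0\le a\le b\le T$,

$$d(u_a^\tau,u_b^\tau)\le\int_{[a]_\tau}^{[b]_\tau}v_r^\tau\,dr\le K\sqrt{b-a+\tau}. \tag{12}$$

By (11), (12) and (A₄), all the curves $u^\tau$ map $[0,T]$ into one compact set $\mathcal K\subset\mathcal D$. Extract a subsequence along which $u^{\tau_n}$ converges at every rational time in $[0,T]$. Comparing with a finite $\delta$-net of such times, (12) gives

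$$\limsup_{n,m\to\infty}\ \sup_{t\le T}d(u_t^{\tau_n},u_t^{\tau_m})\le2K\sqrt\delta\qquad\text{for every }\delta>0.$$

So the subsequence converges uniformly on $[0,T]$, and by (11) the curves $\tilde x^{\tau_n}$ have the same limit. A diagonal extraction over $T\in\mathbb N$ proves item 1.

**Step 3: passage to the limit.** Suppose, after relabelling, that $\tilde x^{\tau_n}\to x$ uniformly on $[0,T]$. Then $u^{\tau_n}\to x$ uniformly, $x_0=\bar x$, and $x$ takes values in $\mathcal K$. By (11) we may also assume $v^{\tau_n}\rightharpoonup v$ in $L^2(0,T)$.

The case $a=b$ of (5) is trivial, so fix $0\le a<b\le T$. Write $a_n=[a]_{\tau_n}=p\tau_n$ and $b_n=[b]_{\tau_n}=q\tau_n$. The integers $p,q$ depend on $n$, and $p<q$ for large $n$. Summing (7) gives

$$\sum_{k=p}^{q-1}\big[\mathcal C(x_{k+1}^{\tau_n},x_k^{\tau_n})-E(x_k^{\tau_n})\big]+\frac12\int_{a_n}^{b_n}(v_r^{\tau_n})^2\,dr+\int_{a_n}^{b_n}G_{\tau_n}(u_r^{\tau_n})\,dr=0. \tag{13}$$

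We bound the lower limit of each term.

*The speed.* We have $\mathbf 1_{[a_n,b_n]}v^{\tau_n}\rightharpoonup\mathbf 1_{[a,b]}v$, because $\mathbf 1_{[a_n,b_n]}\varphi\to\mathbf 1_{[a,b]}\varphi$ strongly for each $\varphi\in L^2$. Hence (12) gives $d(x_a,x_b)\le\int_a^bv_r\,dr$. Since $a,b$ are arbitrary, $x$ is absolutely continuous and $|x'|\le v$ a.e. Weak lower semicontinuity of the norm then gives

$$\int_a^b|x_r'|^2\,dr\le\liminf_n\int_{a_n}^{b_n}(v_r^{\tau_n})^2\,dr. \tag{14}$$

*The slope.* The functions $r\mapsto G_{\tau_n}(u_r^{\tau_n})$ are nonnegative step functions, and $r\mapsto|\nabla_1\mathcal C|(x_r,x_r)$ is Borel by (A₅). By (8) and Fatou's lemma,

$$\frac12\int_a^b|\nabla_1\mathcal C|^2(x_r,x_r)\,dr\le\liminf_n\int_{a_n}^{b_n}G_{\tau_n}(u_r^{\tau_n})\,dr. \tag{15}$$

*The index.* Let $\Delta_n$ consist of $t_p=a$, $t_q=b$ and $t_k=k\tau_n$ for $p<k<q$. Then $|\Delta_n|\le2\tau_n$ and $u^{\tau_n}_{t_k}=x_k^{\tau_n}$ for $p\le k\le q$. The sum in (13) is therefore $\Upsilon(\Delta_n;u^{\tau_n},a,b)$. The length of $u^{\tau_n}$ on $[a,b]$ is $\int_{a_n}^{b_n}v_r^{\tau_n}dr\le K\sqrt T$, so (A₇) gives

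$$\Upsilon(x,a,b)\le\liminf_n\Upsilon(\Delta_n;u^{\tau_n},a,b). \tag{16}$$

If $\mathcal C$ is real valued, then $\mathcal D=\mathcal X$, and we may apply (A₇) instead to the Lipschitz curve that follows a constant speed geodesic from $x_k^{\tau_n}$ to $x_{k+1}^{\tau_n}$ on each $[t_k,t_{k+1}]$. This curve has the same length as $u^{\tau_n}$ on $[a,b]$ and the same values on $\Delta_n$. Its distance from $u^{\tau_n}$ is at most $\max_{p\le k<q}d(x_k^{\tau_n},x_{k+1}^{\tau_n})\le K\sqrt{\tau_n}$. So (16) holds again.

Adding (16), one half of (14), and (15), and using (13), we obtain (5). ■

**Remark 2.** The proof in [10] takes from [1] the local Lipschitz continuity of the minimal value, the identity (3), the monotonicity of $h\mapsto d(z_h,y)$, the slope bound at a minimizer, and the final limit argument. The first three are not needed here, and the last two are written out above. No discrete slope has to be defined or integrated inside a time step. The De Giorgi interpolants enter only through the last bound in (11), because the statement mentions them. Finally, (10) replaces the quadratic inequality for the length of the discrete path in [10, (33)].

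The slope bound in Step 1, the Arzelà–Ascoli argument in Step 2 and the proof of (14) are standard; see [2, Chapter 3].

## 3 Application to gradient flows

Assumption (A₇) was used only for (16). The same argument therefore proves the classical energy inequality for minimizing movements [1, 2], again without (3).

**Corollary 1.** *Let $E:\mathcal X\to(-\infty,+\infty]$ be bounded below and satisfy* (A₄), *and suppose that its slope $|\nabla E|$ is lower semicontinuous on $\mathcal D$. For $\mathcal C(z,y)=E(z)$ and $\bar x\in\mathcal D$, item 1 of Theorem 1 holds, and every limit curve satisfies*

$$E(x_b)+\frac12\int_0^b|x_r'|^2\,dr+\frac12\int_0^b|\nabla E|^2(x_r)\,dr\le E(\bar x)\qquad\text{for all }b\ge0.$$

**Proof.** Assumptions (A₁), (A₄), (A₅) and (A₆) hold. By (A₄), $E$ is lower semicontinuous. Minimizing sequences in (2) are bounded and have bounded energy, so (A₄) also gives (A₃). For $a=0$, inequality (16) reads $E(x_b)\le\liminf_nE(u_b^{\tau_n})$, which is lower semicontinuity. The rest of the proof is unchanged. ■

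## A Why the time step must tend to zero

We justify the first point of Remark 1. Take

$$\mathcal X=[0,1],\qquad \mathcal C(z,y)=2yz-\frac{z^2}{2},\qquad \bar x=1,\qquad \bar\tau=2.$$

Assumptions (A₁), (A₃), (A₄) and (A₆) hold because $\mathcal C$ is smooth and $\mathcal X$ is compact. The slope at $(z,y)$ equals $|2y-z|$ for $0<z<1$, equals $0$ for $z=0$, and equals $(2y-1)^+$ for $z=1$. This gives (A₅).

For (A₇), note that

$$\mathcal C(z,y)-E(y)=\frac{z^2-y^2}{2}-(z-y)^2.$$

In the situation of (A₇), the largest increment of $y^n$ along $\Delta_n$ tends to $0$ and the lengths are bounded. The sum of the squared increments thus tends to $0$, and $\Upsilon(\Delta_n;y^n,a,b)\to(x_b^2-x_a^2)/2$. Taking $y^n=x$ identifies this limit with $\Upsilon(x,a,b)$.

Let $1<\tau\le2$. Up to a constant, the function minimized in the first step is

$$\Big(2-\frac1\tau\Big)z+\Big(\frac1\tau-1\Big)\frac{z^2}{2}\ \ge\ z-\frac{z^2}{4},$$

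so $x_1^\tau=0$. Next, $\mathcal M(0,h)$ is the set of minimizers of $(1/h-1)z^2/2$, which is $\{0\}$ for $h<1$ and $\{1\}$ for $h>1$. Hence $\tilde x^\tau=0$ on $[\tau,\tau+1)$ and $\tilde x^\tau=1$ on $(\tau+1,2\tau]$.

If $1<\tau<\tau'\le2$, any $t$ with $\tau+1<t<\min(2\tau,\tau'+1)$ satisfies $\tilde x_t^\tau=1$ and $\tilde x_t^{\tau'}=0$. These interpolants are therefore at mutual uniform distance $1$ on $[0,3]$, and they do not form a relatively compact family.
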